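\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathscr{U}_d}
\newcommand{\one}{\bm{1}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Isotonic ERMs lose a factor of the dimension]{Isotonic global empirical risk minimizers lose a factor of the dimension in large samples}
\author{Claude}
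\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares estimators over monotone sets and monotone functions on $[0,1]^d$ are leading examples of global empirical risk minimizers (ERMs) that attain the minimax rate, up to at most logarithmic factors, although the entropy integral diverges. Han explained this through the `set structure' of the models. That theory keeps $d$ fixed, and it controls ERMs by bracketing numbers, whereas the minimax risk is governed by covering numbers.

We determine the dependence on $d$ up to absolute constants, for $d\geq3$, uniform random design, standard Gaussian errors and signals with values in $[0,1]$. For $n\geq 2^d$ the minimax squared $L_2$ risk in both models is of order $d^{-1/2}n^{-1/d}$. For $n\geq d^{d/2}$ every least squares estimator over the model has maximal risk of order $d^{1/2}n^{-1/d}$, however it is defined away from the design points. Some such restriction on $n$ is necessary: for $2^d\leq n\leq (d/(72\log d))^{d/2}$ a suitable least squares estimator is minimax optimal up to an absolute constant. In high dimensions the maximal risk of the best least squares estimator therefore falls to $O(\sqrt{\log d}/d)$ and then, with more data, returns to constant order. The same factor $d$ separates the covering and bracketing radii of the class of monotone sets.
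\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Let $X_1,\ldots,X_n$ be i.i.d.\ with the uniform law $P$ on $[0,1]^d$, and let
\begin{align}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\ldots,n,
\end{align}
with i.i.d.\ standard Gaussian errors independent of the design. Order the cube coordinatewise, and call $U$ an \emph{upper set} if $x\in U$ and $y\geq x$ imply $y\in U$. Let $\U$ be the class of upper sets and $\mathcal{M}_d$ the class of non-decreasing real functions. We consider two models for $f_0$:
\begin{align*}
\mathcal{I}_d&\equiv\{\one_U:U\in\U\} &&\text{(image estimation)},\\
\mathcal{M}_d^1&\equiv\{f\in\mathcal{M}_d:0\leq f\leq1\} &&\text{(multiple isotonic regression)}.
\end{align*}
For a class $\mathcal{F}$, let $\LS(\mathcal{F})$ be the set of all minimizers of $\sum_i(Y_i-f(X_i))^2$ over $f\in\mathcal{F}$. A \emph{least squares estimator} (LSE) is any estimator with values in $\LS(\mathcal{F})$. There are many, since the criterion only involves the design points. We write
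\begin{align*}
\mathcal{R}(\widetilde f_n,\mathcal{F})\equiv\sup_{f_0\in\mathcal{F}}\E_{f_0}\norm{\widetilde f_n-f_0}_{L_2(P)}^2,\qquad
\mathcal{R}_n^*(\mathcal{F})\equiv\inf_{\widetilde f_n}\mathcal{R}(\widetilde f_n,\mathcal{F}).
\end{align*}

For $d\geq3$ both models lie in the non-Donsker regime, where global empirical risk minimizers (ERMs) can converge at a sub-optimal rate \cite{BM93}. Han \cite{Han21} showed that models built from sets escape this. If a class of sets has bracketing entropy $O(\epsilon^{-\alpha})$ with $\alpha>1$, then the associated ERMs have risk $O(n^{-1/(\alpha+1)})$, which is also the rate dictated by a covering entropy of that order. Upper sets have $\alpha=d-1$. Thus, for each fixed $d\geq3$, least squares attains the minimax rate $n^{-1/d}$ in image estimation, and attains it up to a logarithm in isotonic regression \cite[Sections 3.1 and 3.4]{Han21}.

We ask whether this optimality can be made uniform in the dimension. At the rate $n^{-1/d}$ a factor $K$ in the risk is a factor $K^d$ in the sample size, so the answer matters. It is negative, and the loss can be determined up to absolute constants. For $d\geq3$ and $\mathcal{F}\in\{\mathcal{I}_d,\mathcal{M}_d^1\}$ we prove that
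\begin{align}
\mathcal{R}_n^*(\mathcal{F})&\asymp d^{-1/2}n^{-1/d}&&\text{if }n\geq2^d,\label{intro1}\\
\mathcal{R}(\widehat f_n,\mathcal{F})&\asymp d^{1/2}n^{-1/d}&&\text{for \emph{every} LSE, if }n\geq d^{d/2},\label{intro2}\\
\mathcal{R}(\widehat f_n,\mathcal{F})&\asymp d^{-1/2}n^{-1/d}&&\text{for \emph{some} LSE, if }2^d\leq n\leq\Big(\frac{d}{72\log d}\Big)^{d/2}.\label{intro3}
\end{align}
So an accuracy $\epsilon\leq c/\sqrt d$ requires $n^{1/d}\asymp1/(\epsilon\sqrt d)$, while the maximal risk of an LSE stays below $\epsilon$ only from $n^{1/d}\asymp\sqrt d/\epsilon$ onwards. For large $d$, (\ref{intro2}) and (\ref{intro3}) also show that more data can hurt every LSE. The best one has maximal risk $O(\sqrt{\log d}/d)$ at the upper end of the range in (\ref{intro3}), and all of them have maximal risk of constant order at $n=\lceil d^{d/2}\rceil$.

The reason for the gap is that bracketing and covering are not interchangeable in high dimensions. With an entropy budget of $k^{d-1}$, for $k$ at least a large constant, upper sets can be covered to accuracy $1/(k\sqrt d)$, but bracketed only to accuracy $1\wedge(\sqrt d/k)$. The empirical process follows the bracketing accuracy.

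A large empirical process does not by itself give a large risk. In the range (\ref{intro3}) the uniform deviation of the empirical measure is of constant order, and yet an LSE can be optimal, because it can fit the noise on a set of very small measure. The main step towards (\ref{intro2}) is to find a signal for which this is impossible. We use a staircase approximation of a half-space. Its steps are so fine that least squares profits from flattening them, and so coarse that no upper set close to the staircase in measure can fit much noise.

\subsection{Related works}

The rate $n^{-1/d}$ for the isotonic LSE, up to logarithms, is due to \cite{CGS18} for $d=2$ and to \cite{HWCS19} for $d\geq3$; see \cite{DZ20} for block estimators. Entropy bounds in fixed dimension are in \cite[Section 8.3]{Dud14} and \cite{GW07}. These works do not identify the order in $d$. For convex sets in the ball, \cite{KDR19} find a uniform deviation of order $d\,n^{-2/(d+1)}$ for large $n$, alongside a minimax lower bound $cn^{-2/(d+1)}$ for convex bodies. This is the closest precedent for the question studied here.

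Learning theory has mainly addressed accuracies above $d^{-1/2}$, starting with the Fourier method of Bshouty and Tamon \cite{BT96}; see \cite{HY22,Bla24}, and \cite{Bia26} for regression on $\{0,1\}^d$. Kunsch \cite{Kun19} carried the method over to $[0,1]^d$ using Haar functions. For $L_1$ approximation from $n$ exact function values he obtained bounds of order $d^{-1}n^{-1/d}$ and $d\,n^{-1/d}$, and his randomized method does not improve on the latter for accuracies below $d^{-1/2}$. Corollary \ref{cor:mc} closes this gap for $n\geq2^d$. Our Lemma \ref{lem:proj} builds on the idea of \cite{BT96,Kun19}; the new elements are a graded grid and a truncation by total refinement level inside each cell.

Several other ideas are borrowed. Brightwell \cite{Bri92} showed that the largest antichain among the design points has size between orders $\sqrt d\,n^{1-1/d}$ and $d\,n^{1-1/d}$, and the slab in Lemma \ref{lem:slab} serves the same purpose as his lower bound. The chaining in Proposition \ref{prop:chain} is that of \cite{Han21,KDR19}, with the constants tracked. Comparing local and global values of the criterion goes back to \cite{Cha14}, and our staircase is an analogue of the piecewise affine signals used for convex regression in \cite{KGGS24}. Statement (\ref{intro3}) is an instance of benign overfitting in the sense of \cite{BLLT20}.

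\subsection{Organization}

Section \ref{sec:ep} states the bounds for entropies and for the empirical process, and Section \ref{sec:erm} states the risk bounds. The proofs are in Sections \ref{sec:proof_ep} and \ref{sec:proof_erm}. The Appendix lists the standard tools that we use.

\subsection{Notation}

The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, are positive and \emph{absolute}; in particular they do not depend on $d$. We have not tried to optimize them. We write $\norm{\cdot}$ for the $L_2(P)$ norm, $\Prob_n$ for the empirical measure, $a_\pm\equiv(\pm a)\vee0$, and $\up(A)$ for the smallest upper set containing $A$. When applied to functions of $(X,Y)$, the symbols $P$ and $\Prob_n$ refer to the joint laws. Throughout,
\begin{align*}
h\equiv n^{-1/d},\qquad \rho\equiv\sqrt d\,h,\qquad S(x)\equiv\sum_{j=1}^d(x_j-1/2),\qquad H\equiv\{S>0\}.
\end{align*}
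Note that $h^{1-d}=nh$.

\section{Empirical processes indexed by upper sets}\label{sec:ep}

\subsection{Setup}

Let $\mathcal{N}(\epsilon,\U,P)$ be the least size of an $\epsilon$-net of $\U$ for the pseudo-metric $P(U\Delta V)$. Let $\mathcal{N}_I(\epsilon,\U,P)$ be the least number of pairs of measurable sets $A\subset B$ with $P(B\setminus A)\leq\epsilon$ such that each $U\in\U$ satisfies $A\subset U\subset B$ for one of the pairs. Upper sets are Lebesgue measurable. Our upper bounds for suprema go through measurable majorants and may be read as bounds on outer expectations.

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:entropy}
Let $d\geq2$.
\begin{enumerate}
\item For $0<\epsilon\leq c/\sqrt d$, $\ \big[\log\mathcal{N}(\epsilon,\U,P)\big]^{1/(d-1)}\asymp 1/(\epsilon\sqrt d)$.
\item For $0<\epsilon\leq c$, $\ \big[\log\mathcal{N}_I(\epsilon,\U,P)\big]^{1/(d-1)}\asymp \sqrt d/\epsilon$.
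\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_entropy}.
\end{proof}

\begin{theorem}\label{thm:ep}
For $d\geq3$ and $n\geq1$,
\begin{align*}
\E\sup_{U\in\U}\abs{\Prob_n(U)-P(U)}\asymp1\wedge\sqrt d\,n^{-1/d}.
\end{align*}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_sup}.
\end{proof}

\begin{remark}
If $A$ is an antichain of design points, then $\up(A)$ and $\up(A)\setminus A$ are upper sets of equal measure. Theorem \ref{thm:ep} therefore bounds the expected size of the largest antichain by $C\sqrt d\,n^{1-1/d}$ for $d\geq3$. Of the two bounds in \cite{Bri92}, the lower one has the right order.
\end{remark}

\section{Minimax risk and the risk of global ERMs}\label{sec:erm}

Unless stated otherwise, $\mathcal{F}$ is either $\mathcal{I}_d$ or $\mathcal{M}_d^1$, and the data follow (\ref{model}).

\subsection{The minimax risk}

\begin{theorem}\label{thm:minimax}
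For $d\geq3$ and $n\geq2^d$, $\mathcal{R}_n^*(\mathcal{F})\asymp d^{-1/2}n^{-1/d}$. The upper bound is attained by an estimator with values in $\mathcal{F}$, and the lower bound holds for all $n\geq1$.
\end{theorem}

Let $e(n,d)$ be the smallest worst-case expected $L_1(P)$ error over $\mathcal{M}_d^1$ among randomized algorithms that use $n$ exact function values, possibly at adaptively chosen points.

\begin{corollary}\label{cor:mc}
For $d\geq3$ and $n\geq2^d$, $e(n,d)\asymp d^{-1/2}n^{-1/d}$.
\end{corollary}
\begin{proof}[Proofs]
See Section \ref{sec:proof_minimax}.
\end{proof}

\subsection{Least squares in large samples}

\begin{theorem}\label{thm:lse}
\begin{enumerate}
\item For $d\geq3$ and $n\geq1$, every LSE over $\mathcal{F}$ satisfies $\mathcal{R}(\widehat f_n,\mathcal{F})\lesssim\sqrt d\,n^{-1/d}$.
\item There is an absolute constant $d_0$ with the following property. For $d\geq d_0$ and $n\geq d^{d/2}$ there is an upper set $U_0$, depending on $n$ and $d$, such that with $f_0=\one_{U_0}$,
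\begin{align*}
\E_{f_0}\inf_{f\in\LS(\mathcal{F})}\norm{f-f_0}^2\gtrsim\sqrt d\,n^{-1/d}.
\end{align*}
This holds for $\mathcal{F}=\mathcal{I}_d$, for $\mathcal{F}=\mathcal{M}_d^1$, and also for $\mathcal{F}=\mathcal{M}_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{sec:proof_upper} and \ref{sec:proof_lower}.
\end{proof}

The infimum in (2) is inside the expectation. Even an oracle that knows $f_0$ cannot select a good minimizer.

\begin{corollary}\label{cor:ratio}
For $d\geq3$ and $n\geq d^{d/2}$, every LSE over $\mathcal{F}$ satisfies $\mathcal{R}(\widehat f_n,\mathcal{F})\asymp\sqrt d\,n^{-1/d}\asymp d\cdot\mathcal{R}_n^*(\mathcal{F})$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:minimax} and \ref{thm:lse}, using the minimax lower bound in place of Theorem \ref{thm:lse}-(2) when $d<d_0$. The case $d^{d/2}\leq n<2^d$ occurs only for $d=3$, and then all three quantities are of constant order.
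\end{proof}

\begin{remark}
\begin{enumerate}
\item The LSE studied in \cite{HWCS19,Han21} is taken over the unbounded class $\mathcal{M}_d$. Our lower bound applies to it directly. Our upper bound applies after it is clipped to $[0,1]$, by Lemma \ref{lem:level}.
\item Along $n=\lceil d^{d/2}\rceil$, the ratio in Corollary \ref{cor:ratio} is of order $\log n/\log\log n$. A dimension-free statement of optimality up to logarithms must allow at least this factor.
\end{enumerate}
\end{remark}

\subsection{Least squares in moderate samples}

\begin{theorem}\label{thm:benign}
For $d\geq3$ and $n\geq2^d$ there is an LSE $f_n^*$ over $\mathcal{F}$ with
\begin{align*}
\mathcal{R}(f_n^*,\mathcal{F})\lesssim d^{-1/2}n^{-1/d}+\exp(-d\,n^{-2/d}/72).
\end{align*}
If also $n\leq(d/(72\log d))^{d/2}$, then $\mathcal{R}(f_n^*,\mathcal{F})\asymp\mathcal{R}_n^*(\mathcal{F})$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_benign}.
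\end{proof}

The bound tends to zero whenever $n^{2/d}/d\to0$. Hence $n^{2/d}\asymp d$ is the scale at which a lower bound of the form $c(1\wedge\rho)$ for all LSEs sets in. We do not determine the exact order of the best LSE throughout the window between (\ref{intro3}) and (\ref{intro2}), nor the minimax risk for $n<2^d$.

\section{Proofs for Section \ref{sec:ep}}\label{sec:proof_ep}

In this section $d\geq2$.

\subsection{A graded grid}

Put $g(s)\equiv12(s\wedge(1-s))^2$ and $G(s)\equiv\int_0^sg$, so that $G$ is an increasing bijection of $[0,1]$. For an integer $k\geq1$, partition $[0,1]$ into consecutive intervals $I_1,\ldots,I_k$ with endpoints $t_i\equiv G(i/k)$. Their lengths satisfy $p_i=p_{k+1-i}\leq3/k$. The \emph{$k$-grid} consists of the cells $Q_{\bm i}\equiv\prod_jI_{i_j}$, $\bm i\in\{1,\ldots,k\}^d$.

For a union of cells $V$, let $V^\uparrow$ be the union of the cells $Q_{\bm i+(1,\ldots,1)}$ over all $Q_{\bm i}\subset V$ with $\max_ji_j<k$. The grid is graded so that this shift changes measures only slightly, as a Cameron--Martin shift does in Gaussian space.

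\begin{lemma}\label{lem:shift}
Let $\chi_k\equiv(e^{168d/k^2}-1)^{1/2}$. Every union $V$ of cells of the $k$-grid satisfies
\begin{align*}
P(V)\leq P(V^\uparrow)+\chi_k\sqrt{P(V^\uparrow)}+4d/k^3.
\end{align*}
The same holds for the shift by $-(1,\ldots,1)$.
\end{lemma}
\begin{proof}
We may assume $k\geq2$. Then $\min_ip_i=p_1=p_k=4/k^3$. Since $\sqrt g$ is $\sqrt{12}$-Lipschitz, the triangle inequality in $L_2$ gives $\abs{\sqrt{p_i}-\sqrt{p_{i-1}}}\leq\sqrt{12}\,k^{-3/2}$ for $i\geq2$. Hence $\sqrt{p_{i-1}/p_i}\leq1+\sqrt3$, and
\begin{align*}
\frac{(p_i-p_{i-1})^2}{p_i}=(\sqrt{p_i}-\sqrt{p_{i-1}})^2\big(1+\sqrt{p_{i-1}/p_i}\big)^2\leq\frac{168}{k^3}.
\end{align*}
Set $p_0\equiv p_k$ and let $\lambda\equiv p_{i-1}/p_i$ on $I_i$. Then $\int\lambda=1$ and $\int\lambda^2\leq1+168/k^2$. So $\Lambda(x)\equiv\prod_j\lambda(x_j)$ satisfies $\norm{\Lambda-1}\leq\chi_k$.

The cells with $\max_ji_j=k$ have total measure at most $4d/k^3$. The other cells of $V$ have total measure $\int_{V^\uparrow}\Lambda\,\mathrm{d}P$, and Cauchy--Schwarz gives the claim. The last statement follows from the symmetry of $(p_i)$.
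\end{proof}

For $U\in\U$, let $U_k^+$ be the union of the cells of the $k$-grid that meet $U$, and $U_k^-$ the union of those contained in $U$.

\begin{lemma}\label{lem:bracket}
As $U$ ranges over $\U$, each of $U_k^+$ and $U_k^-$ takes at most $4^{k^{d-1}}$ values. The set $U_k^+\setminus U_k^-$ consists of at most $dk^{d-1}$ cells, and $P(U_k^+\setminus U_k^-)\lesssim\sqrt d/k$.
\end{lemma}
\begin{proof}
The indices of the cells in $U_k^+$, or in $U_k^-$, form an upper set of $\{1,\ldots,k\}^d$. Such a set is determined by its $k^{d-2}$ two-dimensional slices, and each slice has $\binom{2k}{k}\leq4^k$ possibilities. This count is valid for any product grid with $k$ intervals per axis.

Next, $(U_k^+)^\uparrow\subset U_k^-$. Each of the at most $dk^{d-1}$ diagonals in direction $(1,\ldots,1)$ therefore contains at most one cell of $U_k^+\setminus U_k^-$. Moreover, Lemma \ref{lem:shift} gives $P(U_k^+\setminus U_k^-)\leq\chi_k+4d/k^3$. This is $O(\sqrt d/k)$ for $k\geq\sqrt d$, and for smaller $k$ there is nothing to prove.
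\end{proof}

\subsection{A slab on which the order constraint is almost void}

Let $t\equiv dh/12$ and $T\equiv\{\abs{S}\leq t\}$. Call a design point \emph{free} if it lies in $T$ and is comparable with no other design point in $T$.

\begin{lemma}\label{lem:slab}
\begin{enumerate}
\item $P(T)\geq(1\wedge\rho)/14$ and $P(T^c)\leq2e^{-\rho^2/72}$.
\item For $x\in T$, the sets $\{y\in T:y\geq x\}$ and $\{y\in T:y\leq x\}$ each have measure at most $2^{-d}/n$. Hence, given $X_i\in T$, the point $X_i$ is free with probability at least $1-2^{1-d}$.
\item Let $V\in\U$ and let $J$ be a set of free points. Some upper set contains exactly $J$ among the free points, agrees with $V$ at the other design points in $T$, and agrees with $H$ outside $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Under $P$, the variable $S$ has a symmetric unimodal density and variance $d/12$. So $P(\abs S\leq\sqrt d)\geq11/12$, and $P(T)\geq\frac{11}{12}(1\wedge t/\sqrt d)$. The second bound is Hoeffding's inequality.

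(2) Each set lies in a simplex of volume $(2t)^d/d!\leq(eh/6)^d\leq2^{-d}/n$.

(3) Take $\{S>t\}\cup\up(J\cup J')$, where $J'$ consists of the non-free design points in $T\cap V$.
\end{proof}

\subsection{Nets}

Let $\mathsf E_k$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are constant on each interval of the $k$-grid, and let $\mathsf E_k^{(j)}$ be this operator acting on the $j$th coordinate. Fix $k$. The grids with $k,2k,4k,\ldots$ intervals are nested, so
\begin{align*}
\mathsf D_0\equiv\mathsf E_k,\qquad\mathsf D_r\equiv\mathsf E_{2^rk}-\mathsf E_{2^{r-1}k}\quad(r\geq1)
\end{align*}
are mutually orthogonal projections whose sum is the identity. For $\bm r\in\mathbb{Z}_{\geq0}^d$ put $\mathsf D_{\bm r}\equiv\bigotimes_j\mathsf D_{r_j}$ and $\abs{\bm r}\equiv\sum_jr_j$. Define
\begin{align*}
\Pi_k\equiv\sum_{\abs{\bm r}\leq d/100}\mathsf D_{\bm r}.
\end{align*}
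This projection acts separately on each cell of the $k$-grid and fixes the indicator of each cell.

\begin{lemma}\label{lem:proj}
The rank of $\Pi_k$ on each cell is at most $(6/5)^d$. Every $f\in\mathcal{M}_d^1$ satisfies $\norm{f-\Pi_kf}^2\leq800/(k\sqrt d)$.
\end{lemma}
\begin{proof}
On one interval, $\mathsf D_0$ has rank $1$ and $\mathsf D_r$ has rank $2^{r-1}$ for $r\geq1$. The rank of $\Pi_k$ on a cell is thus at most
\begin{align*}
10^{d/100}\Big(1+\sum_{r\geq1}2^{r-1}10^{-r}\Big)^d=10^{d/100}(9/8)^d\leq(6/5)^d.
\end{align*}

Since $f=\int_0^1\one_{\{f>s\}}\,\mathrm ds$, it suffices by convexity to treat $f=\one_U$. Put $\psi\equiv g\circ G^{-1}$. This function is absolutely continuous, vanishes at $0$ and $1$, and has $\int(\psi')^2=\int(g')^2/g=48$. Consider the step function $u=\one_{(a,1]}$ with $a=G(s)\in[t_{i-1},t_i]$. Then
\begin{align*}
\int_0^1(u-\mathsf E_ku)^2=\frac{(a-t_{i-1})(t_i-a)}{p_i}\leq(a-t_{i-1})\wedge(t_i-a)\leq\frac{g(s)}{k}=-\frac1k\int_0^1u\psi'.
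\end{align*}
For the second inequality, bound $a-t_{i-1}$ if $s\leq1/2$ and $t_i-a$ otherwise, using the monotonicity of $g$ on each half of $[0,1]$.

Every section of $\one_U$ parallel to an axis is a.e.\ such a step function. The variables $\psi'(x_j)$ are independent and centered under $P$, so
\begin{align*}
\sum_{j=1}^d\norm{f-\mathsf E_k^{(j)}f}^2\leq-\frac1k\int\Big(f-\frac12\Big)\sum_{j=1}^d\psi'(x_j)\,\mathrm dP\leq\frac{\sqrt{48d}}{2k}\leq\frac{4\sqrt d}{k}.
\end{align*}
Applying this with $2^lk$ in place of $k$ and summing over $l\geq0$, we get
\begin{align*}
\sum_{\bm r}\abs{\bm r}\,\norm{\mathsf D_{\bm r}f}^2=\sum_{j=1}^d\sum_{l\geq0}\norm{f-\mathsf E_{2^lk}^{(j)}f}^2\leq\frac{8\sqrt d}{k}.
\end{align*}
All terms omitted by $\Pi_k$ have $\abs{\bm r}>d/100$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:net}
Let $k\geq1$, and let $\mathcal{F}=\mathcal{I}_d$ with $d\geq2$ or $\mathcal{F}=\mathcal{M}_d^1$ with $d\geq3$. There is a finite $\mathcal{G}\subset\mathcal{F}$ with
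\begin{align*}
\log\abs{\mathcal{G}}\lesssim(3/2)^dk^{d-1},\qquad\sup_{f\in\mathcal{F}}\min_{f'\in\mathcal{G}}\norm{f-f'}^2\lesssim\frac1{k\sqrt d}.
\end{align*}
\end{proposition}
\begin{proof}
\textbf{(Case 1: sets).} Fix one of the at most $16^{k^{d-1}}$ possible pairs $(U_k^-,U_k^+)$. For $U$ with this pair, $\Pi_k\one_U=\one_{U_k^-}+v_U$, where $v_U\equiv\Pi_k\one_{U\setminus U_k^-}$. By Lemmas \ref{lem:bracket} and \ref{lem:proj}, $v_U$ lies in a fixed space of dimension $D\leq dk^{d-1}(6/5)^d$, and $\norm{v_U}^2\lesssim\sqrt d/k$. The possible $v_U$ are therefore covered by $(C\sqrt d)^D$ balls of squared radius $1/(k\sqrt d)$.

If $U$ and $U'$ have the same pair and $v_U,v_{U'}$ lie in the same ball, then $\norm{\one_U-\one_{U'}}^2\lesssim1/(k\sqrt d)$ by Lemma \ref{lem:proj}. One representative from each group gives the required net, and in fact
\begin{align}\label{eq:setnet}
\log\abs{\mathcal{G}}\lesssim(4/3)^dk^{d-1}.
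\end{align}

\textbf{(Case 2: functions).} We use Maurey's sampling argument scale by scale, as in \cite{CKP99}. Let $2^J\leq k<2^{J+1}$. For $0\leq j\leq J$, let $\pi_j(U)$ be the first nearest point to $\one_U$ in the net of Case 1 with parameter $2^j$, and put $\pi_{-1}\equiv0$. The increments $\Delta_j(U)\equiv\pi_j(U)-\pi_{j-1}(U)$ satisfy $\norm{\Delta_j(U)}^2\lesssim2^{-j}$.

Write $f=\E\one_U$, where $U=\{f>s\}$ with $s$ uniform on $(0,1)$. Then $\norm{f-\sum_j\E\Delta_j(U)}^2\lesssim1/(k\sqrt d)$. Replace each $\E\Delta_j(U)$ by an average of $d\,3^{J-j}$ independent copies of $\Delta_j(U)$, independently over $j$. The expected squared error of this replacement is at most
\begin{align*}
C\sum_{j=0}^J\frac{2^{-j}}{d\,3^{J-j}}\lesssim\frac1{kd},
\end{align*}
so some realization is within squared distance $C/(k\sqrt d)$ of $f$. By (\ref{eq:setnet}), the logarithm of the number of possible realizations, over all $f$, is at most
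\begin{align*}
C\sum_{j=0}^Jd\,3^{J-j}(4/3)^d2^{j(d-1)}\lesssim(3/2)^dk^{d-1},
\end{align*}
because $2^{d-1}\geq4$. Moving the centers into $\mathcal{F}$ at most doubles the radius.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}\label{sec:proof_entropy}

The upper bounds follow from Proposition \ref{prop:net} with $k=\lceil C/(\epsilon\sqrt d)\rceil$ and from Lemma \ref{lem:bracket} with $k=\lceil C\sqrt d/\epsilon\rceil$.

For the lower bound in (1), divide $[0,1]^d$ into $m^d$ congruent cubes and group them into \emph{layers} by the sum of their indices. By Chebyshev's inequality,
\begin{align}\label{eq:layers}
\text{at most $3m\sqrt d$ consecutive layers contain at least $\tfrac{11}{12}m^d$ cubes.}
\end{align}
So some layer has $M\geq m^{d-1}/(4\sqrt d)$ cubes. For $\omega\in\{0,1\}^M$, let $U_\omega$ be the union of all higher layers and of the cubes of this layer selected by $\omega$. These are upper sets, and $P(U_\omega\Delta U_{\omega'})$ is $m^{-d}$ times the Hamming distance.

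Take $m=\lfloor1/(32\epsilon\sqrt d)\rfloor\geq1$. The sets $U_\omega$ in one $\epsilon$-ball are within Hamming distance $M/4$ of each other, so by Hoeffding's inequality there are at most $2^Me^{-M/8}$ of them. Thus $\log\mathcal{N}(\epsilon,\U,P)\geq M/8\geq(cm)^{d-1}$.

For the lower bound in (2), consider the random upper set
\begin{align*}
U_*\equiv\{S>t\}\cup\up\{X_i:X_i\in T\}.
\end{align*}
By Lemma \ref{lem:slab}-(2),
\begin{align}\label{eq:ustar}
\Prob_n(U_*\cap T)=\Prob_n(T),\qquad P(U_*\cap T)\leq2^{-d}\,\Prob_n(T).
\end{align}
Take a family of $N$ brackets $A\subset B$ of size $\epsilon$ that covers $\U$. Since $\E e^{n\Prob_n(V)}\leq e^{2nP(V)}$ for each fixed $V$, Lemma \ref{lem:max}-(1) gives
\begin{align*}
\E\max_B\big\{\Prob_n(B\cap T)-2P(B\cap T)\big\}\leq n^{-1}\log N.
\end{align*}
For the bracket that contains $U_*$, the expression in braces is at least $\Prob_n(T)/2-2\epsilon$. Let $\epsilon\leq1/224$ and $n=q^d$ with $q=\lfloor\sqrt d/(112\epsilon)\rfloor$. Then $112\epsilon\leq\rho\leq1$, and Lemma \ref{lem:slab}-(1) yields
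\begin{align*}
\log N\geq n(\rho/28-2\epsilon)\geq n\rho/56\geq q^{d-1}/56.
\end{align*}
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:ep}}\label{sec:proof_sup}

By (\ref{eq:ustar}), the values of $\Prob_n-P$ at the upper sets $U_*$ and $\{S>t\}$ differ by at least $\Prob_n(T)/2$. With Lemma \ref{lem:slab}-(1) this gives the lower bound. The upper bound is the case $W\equiv1$ of the next result.

\begin{proposition}\label{prop:chain}
Let $d\geq3$, and let $(X_i,W_i)$ be i.i.d.\ with $X_i\sim P$ and $\E[e^{\abs{W_i}}\mid X_i]\leq10$. Then $\E\sup_{U\in\U}\abs{(\Prob_n-P)(W\one_U)}\lesssim\rho$.
\end{proposition}
\begin{proof}
Let $2^J\leq1/h<2^{J+1}$. Put $u_j\equiv\one_{U^+_{2^j}}$, $u_{-1}\equiv0$ and $D_U\equiv U^+_{2^J}\setminus U^-_{2^J}$. Then
\begin{align*}
\abs{(\Prob_n-P)(W\one_U)}&\leq\sum_{j=0}^J\abs{(\Prob_n-P)(W(u_j-u_{j-1}))}\\
&\qquad+\abs{(\Prob_n-P)(\abs W\one_{D_U})}+2P(\abs W\one_{D_U}).
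\end{align*}
By Lemma \ref{lem:bracket} the last term is $O(\rho)$. The same lemma shows that $u_j-u_{j-1}$ ranges over at most $16^{2^{j(d-1)}}$ functions, each supported on a set of measure $O(\sqrt d\,2^{-j})$. This also holds for $\one_{D_U}$, with $j=J$. By Lemma \ref{lem:max}-(2), the expected suprema of the other terms sum to at most
\begin{align*}
C\sum_{j=0}^J\bigg\{\Big(\frac{\sqrt d\,2^{j(d-2)}}{n}\Big)^{1/2}+\frac{2^{j(d-1)}}{n}\bigg\}\lesssim d^{1/4}h+h\lesssim\rho.
\end{align*}
The constants in the geometric sums are absolute because $d\geq3$.
\end{proof}

\section{Proofs for Section \ref{sec:erm}}\label{sec:proof_erm}

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:mc}}\label{sec:proof_minimax}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Take $k=\lfloor1/(2h)\rfloor\geq1/(4h)$, and let $\widetilde f_n$ minimize the sum of squares over the net $\mathcal{G}$ of Proposition \ref{prop:net}. Put $\ell_f\equiv(Y-f(X))^2-(Y-f_0(X))^2$. Since $\abs{f-f_0}\leq1$,
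\begin{align*}
\E e^{-\ell_f/4}=Pe^{-(f-f_0)^2/8}\leq e^{-\norm{f-f_0}^2/9}.
\end{align*}
Apply Lemma \ref{lem:max}-(1) to $n\norm{f-f_0}^2/9-n\Prob_n\ell_f/4$, $f\in\mathcal{G}$. Since $\E\Prob_n\ell_{\widetilde f_n}\leq\min_{f\in\mathcal{G}}\norm{f-f_0}^2$, we obtain
\begin{align*}
\E\norm{\widetilde f_n-f_0}^2\leq\frac94\min_{f\in\mathcal{G}}\norm{f-f_0}^2+\frac{9\log\abs{\mathcal{G}}}{n}\lesssim\frac{h}{\sqrt d}+(3/4)^dh\lesssim\frac h{\sqrt d}.
\end{align*}

For the lower bound use the sets $U_\omega$ of Section \ref{sec:proof_entropy} with $m=\lceil1/h\rceil$. If $\omega$ and $\omega'$ differ in one cube $Q$, the laws of the data have Kullback--Leibler divergence $nm^{-d}/2\leq1/2$, hence total variation distance at most $1/2$. Any function $f$ has $\int_Qf^2+\int_Q(f-1)^2\geq m^{-d}/2$. Averaging over $\omega$ as in Assouad's lemma, every estimator has maximal risk at least $Mm^{-d}/8\gtrsim h/\sqrt d$.
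\end{proof}

\begin{remark}
For $4^d\leq n\leq e^{d^2}$ a linear estimator suffices. Estimate the coefficients of $\Pi_kf_0$ in an orthonormal basis $\{\varphi\}$ of the range of $\Pi_k$ by $\Prob_n(Y\varphi)$. Each has variance at most $2/n$, so by Lemma \ref{lem:proj} the risk is at most $800/(k\sqrt d)+2(6k/5)^d/n$. For $k=\lfloor1/(4h)\rfloor$ this is $O(h/\sqrt d)$, because $h\geq e^{-d}$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:mc}]
Evaluate $f$ at uniform points $X_i$ and generate Gaussian variables $\xi_i$. For $s\in(0,1)$, let $\widetilde f_{n,s}$ be the estimator of Theorem \ref{thm:minimax} for $\mathcal{I}_d$, applied to the responses $\one_{\{f(X_i)>s\}}+\xi_i$. For indicators the $L_1$ distance equals the squared $L_2$ distance. Hence $\int_0^1\widetilde f_{n,s}\,\mathrm ds$ has expected $L_1$ error $O(h/\sqrt d)$.

For the lower bound we concentrate the construction in \cite[Theorem 2.1]{Kun19} on the central layers. Let $m=\lceil(4n)^{1/d}\rceil$, and let $L\leq3m\sqrt d$ be the number of layers in (\ref{eq:layers}). On a cube $Q$ in the $l$th of these layers put $f=(l-1+\omega_Q)/L$, with independent fair bits $\omega_Q$. Put $f=0$ below these layers and $f=1$ above them. Then $f\in\mathcal{M}_d^1$. At least $2m^d/3$ of the bits are never queried, and each contributes at least $m^{-d}/(2L)$ to the conditional expected error. Thus $e(n,d)\geq1/(3L)\gtrsim h/\sqrt d$.
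\end{proof}

\subsection{Proof of Theorem \ref{thm:lse}-(1)}\label{sec:proof_upper}

For $f\in\mathcal{M}_d^1$,
\begin{align}\label{eq:cake}
(Y-f(X))^2-Y^2=-2\int_0^1(Y-s)\one_{\{f>s\}}(X)\,\mathrm ds.
\end{align}
Since $\Prob_n\ell_{\widehat f_n}\leq0$, it follows that
\begin{align*}
\norm{\widehat f_n-f_0}^2\leq(P-\Prob_n)\ell_{\widehat f_n}\leq4\int_0^1\sup_{U\in\U}\big|(\Prob_n-P)\big((Y-s)\one_U\big)\big|\,\mathrm ds.
\end{align*}
Now apply Proposition \ref{prop:chain} with $W=Y-s$.\qed

\subsection{Proof of Theorem \ref{thm:lse}-(2)}\label{sec:proof_lower}

Call $U\in\U$ \emph{$s$-optimal} if it maximizes $\sum_i(Y_i-s)\one_U(X_i)$ over $\U$. Then $\one_U\in\LS(\mathcal{I}_d)$ if and only if $U$ is $1/2$-optimal. The following fact is classical \cite[Chapter 1]{RWD88}.

\begin{lemma}\label{lem:level}
If $f\in\LS(\mathcal{M}_d)$, then $(f\vee0)\wedge1\in\LS(\mathcal{M}_d^1)$. If $f$ belongs to $\LS(\mathcal{M}_d)$ or to $\LS(\mathcal{M}_d^1)$, then $\{f>s\}$ is $s$-optimal for every $s\in(0,1)$.
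\end{lemma}
\begin{proof}
Let $f\in\LS(\mathcal{M}_d)$. Perturbing $f$ by $\tau\one_U$ with $\tau>0$ gives $\sum_i(Y_i-f(X_i))\one_U(X_i)\leq0$. Equality holds for $U=\{f>s\}$, since the fitted values then remain isotonic for small $\tau<0$ as well. Hence $\sum_i(Y_i-s)\one_U(X_i)\leq\sum_i(f(X_i)-s)_+$, with equality at $\{f>s\}$. By (\ref{eq:cake}), $(f\vee0)\wedge1$ is a minimizer over $\mathcal{M}_d^1$. By strict convexity, all minimizers over $\mathcal{M}_d^1$ agree with it at the design points.
\end{proof}

Since $\norm{f-\one_{U_0}}^2\geq P(\{f>1/2\}\Delta U_0)/4$, for all three classes it is enough to find $U_0$ with
\begin{align}\label{eq:goal}
\E\delta_*\gtrsim\rho,\qquad\delta_*\equiv\min\{P(U\Delta U_0):U\text{ is $1/2$-optimal}\}.
\end{align}
The minimum is attained and measurable. Indeed, among the upper sets with a given trace on the design, the closest to $U_0$ is $(U_0\cup\underline U)\cap\overline U$, where $\underline U$ and $\overline U$ are the smallest and largest such sets.

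The assumption $n\geq d^{d/2}$ says that $\rho\leq1$. Let $A\geq2$ be an absolute constant to be chosen at the end, and assume $d\geq4A^2$. Until then, no implicit constant depends on $A$.

\smallskip
\noindent\textbf{(Step 1: the staircase).} Let $m\equiv\lceil A/\rho\rceil\leq2A/\rho$, and divide $[0,1]^d$ into $m^d$ congruent cubes, called \emph{blocks}. Let $\bar S(x)$ be the value of $S$ at the center of the block containing $x$, and let $R\equiv S-\bar S$. Define
\begin{align*}
U_0\equiv\{\bar S>0\},\qquad B\equiv\{\abs{\bar S}\leq2\abs R\},\qquad N\equiv\{\abs{\bar S}\leq24dh\}.
\end{align*}
The set $U_0$ is an upper set, and both $U_0$ and $N$ are unions of blocks.

Under $P$ the variables $\bar S$ and $R$ are independent, and $P\abs R\leq\sqrt d/m$. The values of $\bar S$ are spaced $1/m$ apart, so Lemma \ref{lem:atom} gives $P(\abs{\bar S}\leq u)\lesssim(u+1/m)/\sqrt d$ for $u\geq0$. Consequently
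\begin{align}\label{eq:BN}
P(B)\lesssim1/m\leq\rho/A,\qquad P(N)\lesssim\rho.
\end{align}
Outside $B$, the functions $S$ and $\bar S$ have the same sign and $\abs S>\abs{\bar S}/2$. In particular $H\Delta U_0\subset B$.

Take $f_0=\one_{U_0}$. The variables $w_i\equiv(1-2\one_{U_0}(X_i))\xi_i-1/2$ are i.i.d.\ Gaussian with mean $-1/2$ and variance $1$, and they are independent of the design. The $1/2$-optimal sets are the maximizers of
\begin{align*}
\Gamma(U)\equiv\frac1n\sum_{i=1}^n\Big(Y_i-\frac12\Big)(\one_U-\one_{U_0})(X_i)=\frac1n\sum_{i=1}^nw_i\one_{U\Delta U_0}(X_i).
\end{align*}

\smallskip
\noindent\textbf{(Step 2: flattening the staircase pays).} Apply Lemma \ref{lem:slab}-(3) with $V=U_0$, choosing $J$ so that the resulting set $U$ disagrees with $U_0$ at a free point $X_i$ exactly when $w_i>0$. Then
\begin{align*}
n\Gamma(U)=\sum_{i:X_i\text{ free}}(w_i)_++\sum_{i=1}^nw_i\one_{(H\Delta U_0)\setminus T}(X_i).
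\end{align*}
By Lemma \ref{lem:slab} and (\ref{eq:BN}), for an absolute $c_1>0$,
\begin{align}\label{eq:gain}
\E\max_{U\in\U}\Gamma(U)\geq\tfrac12P(T)\,\E(w_1)_+-\tfrac12P(B)\geq c_1\rho-C\rho/A.
\end{align}

\smallskip
\noindent\textbf{(Step 3: small brackets near the staircase).} We claim that there is a deterministic family $\mathscr{V}$ of at most $256^{nh}$ sets with the following property. For each $U\in\U$, with $\delta\equiv P(U\Delta U_0)$, some $V\in\mathscr{V}$ satisfies $U\Delta U_0\subset V$ and
\begin{align}\label{eq:local}
P(V)\leq\Psi(\delta)\equiv C\Big(\delta+e^{CA^2}\sqrt{\rho\delta}+\frac{\rho}{\sqrt A}+A^3h\Big).
\end{align}
We first cover $U\setminus U_0$. By Step 1,
\begin{align}\label{eq:split}
U\setminus U_0\subset B\cup\big((U\cap N)\setminus U_0\big)\cup\big(U\cap\{S<-12dh\}\big).
\end{align}

For the second set in (\ref{eq:split}), let $k\equiv\lfloor\sqrt d/(2A)\rfloor\geq\sqrt d/(4A)$ and subdivide every block by a rescaled copy of the $k$-grid. This gives a product grid with $mk\leq1/h$ intervals per axis. Let $V_1$ be the union of its cells that meet $U$ and lie in $N\setminus U_0$. By the count in Lemma \ref{lem:bracket}, $V_1$ takes at most $4^{nh}$ values.

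Fix a block $Q\subset N\setminus U_0$. Shifting the cells of $V_1\cap Q$ upwards within $Q$ gives a subset of $U\cap Q$. So Lemma \ref{lem:shift} yields
\begin{align*}
P(V_1\cap Q)\leq P(U\cap Q)+\chi_k\sqrt{P(U\cap Q)P(Q)}+4dk^{-3}P(Q).
\end{align*}
These blocks are disjoint from $U_0$, so $\sum_QP(U\cap Q)\leq\delta$. This is where the staircase shape is used. Moreover $\chi_k\leq e^{CA^2}$ and $dk^{-3}\lesssim A^3/\sqrt d$. Summing over $Q$ and using Cauchy--Schwarz and (\ref{eq:BN}),
\begin{align*}
P(V_1)\lesssim\delta+e^{CA^2}\sqrt{\rho\delta}+A^3h.
\end{align*}

For the third set in (\ref{eq:split}), let $l\equiv\lfloor1/h\rfloor\geq1/(2h)$. Let $V_2$ be the union of the cells of the $l$-grid on the whole cube that meet $U$ and also meet $\{S<-12dh\}$. Again $V_2$ takes at most $4^{nh}$ values.

The intervals of this grid have length at most $6h$, so $S$ increases by at most $12dh$ from a point of a cell to a point of the shifted cell. Hence $V_2^\uparrow\subset U\setminus H$, and $P(V_2^\uparrow)\leq\delta+P(B)$. Since $d/l^2\leq4\rho^2\leq4$, we have $\chi_l\lesssim\rho\leq\sqrt\rho$ and $d/l^3\lesssim h$. By Lemma \ref{lem:shift} and (\ref{eq:BN}),
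\begin{align*}
P(V_2)\lesssim\delta+\sqrt{\rho\delta}+\rho/\sqrt A+h.
\end{align*}

The set $U_0\setminus U$ is treated in the same way, with the lower set $U^c$, the blocks in $N\cap U_0$, the region $\{S>12dh\}$ and downward shifts. This gives sets $V_3,V_4$ with the same bounds. Then $V\equiv B\cup V_1\cup V_2\cup V_3\cup V_4$ satisfies (\ref{eq:local}).

\smallskip
\noindent\textbf{(Step 4: conclusion).} Let
\begin{align*}
Z\equiv\max_{V\in\mathscr{V}}\Big\{\frac1n\sum_{i=1}^n(w_i)_+\one_V(X_i)-P(V)\Big\}.
\end{align*}
Since $\E e^{w_1}=1$, we have $\E\exp((w_1)_+\one_V(X_1))\leq1+P(V)$. So $\E Z\leq6h$ by Lemma \ref{lem:max}-(1).

By Step 3, $\Gamma(U)\leq\Psi(P(U\Delta U_0))+Z$ for all $U\in\U$. In particular $\max_U\Gamma(U)\leq\Psi(\delta_*)+Z$. As $\Psi$ is concave and $h=\rho/\sqrt d$, (\ref{eq:gain}) gives
\begin{align*}
c_1\rho\leq C\Big(\E\delta_*+e^{CA^2}\sqrt{\rho\,\E\delta_*}\Big)+C\Big(\frac1{\sqrt A}+\frac{A^3}{\sqrt d}\Big)\rho.
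\end{align*}
Choose first $A$ and then $d_0\geq4A^2$ so that the last term is at most $c_1\rho/2$ for $d\geq d_0$. Then (\ref{eq:goal}) follows.\qed

\begin{remark}
Up to constants, the proof of (\ref{eq:goal}) only uses that the $w_i$ are i.i.d., independent of the design, with $\Prob(w_1>0)>0$ and $\E e^{\abs{w_1}}<\infty$. Suppose instead that the labels $\one_{U_0}(X_i)$ are flipped independently with a fixed probability in $(0,1/2)$, as in the edge model of \cite[Section 3.2]{Han21}. Minimizing the training error then means maximizing $\Gamma$ with $w_i=\pm1$. So (\ref{eq:goal}) also holds for these ERMs, with $d_0$ and the constant depending on the flip probability.
\end{remark}

\subsection{Proof of Theorem \ref{thm:benign}}\label{sec:proof_benign}

Put $\theta\equiv P(T^c)+2^{1-d}$. Since $\rho^2\leq d$, Lemma \ref{lem:slab} gives $\theta\leq4e^{-\rho^2/72}$. When $\theta$ is small, the fitted values constrain an LSE only on a small part of the cube.

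\begin{lemma}\label{lem:shadow}
Let $f_0\in\mathcal{M}_d^1$ and $s\in(0,1)$, and let $\widehat U$ be $s$-optimal. Then $\E P(\up\{X_i:X_i\in\widehat U\})\lesssim\theta$.
\end{lemma}
\begin{proof}
Put $W_i\equiv Y_i-s$. The set $\widehat U$ minimizes
\begin{align*}
L(U)\equiv\sum_{i=1}^n\big\{(W_i)_-\one_U(X_i)+(W_i)_+\one_{U^c}(X_i)\big\}.
\end{align*}
By Lemma \ref{lem:slab}-(3), some upper set incurs no loss at the free points. A design point fails to be free with probability at most $\theta$, and the conditional mean of $\abs{W_i}$ given the design is at most $2$. Hence $\E L(\widehat U)\leq2n\theta$.

Condition on $I\equiv\{i:X_i\notin T\}$ and on $(X_i)_{i\in I}$. The other observations are then i.i.d., with design law $P(\cdot\mid T)$. For $J\subset I$ let $F_J\equiv T\cap\up\{X_i:i\in J\}$. Since $W_i\leq1+\xi_i$, we have $\E[e^{-(W_i)_-}\mid X_i]\leq1-c_2$ for an absolute $c_2\in(0,1)$. Therefore
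\begin{align*}
Z_J\equiv c_2(n-\abs I)P(F_J)-\sum_{i\notin I}(W_i)_-\one_{F_J}(X_i)
\end{align*}
satisfies $\E e^{Z_J}\leq1$ conditionally. There are $2^{\abs I}$ choices of $J$, so Lemma \ref{lem:max}-(1) gives $\E\max_JZ_J\leq\E\abs I\leq n\theta$.

For $\widehat J\equiv\{i\in I:X_i\in\widehat U\}$ we have $F_{\widehat J}\subset\widehat U$. Thus
\begin{align*}
c_2\,n\,\E P(F_{\widehat J})\leq\E\abs I+\E L(\widehat U)+\E\max_JZ_J\leq4n\theta.
\end{align*}
Finally, $\up\{X_i:X_i\in\widehat U\}$ is covered by $T^c$, $F_{\widehat J}$ and $T\cap\up\{X_i:X_i\in T\}$. The last set has measure at most $2^{-d}$ by Lemma \ref{lem:slab}-(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:benign}]
Let $\widehat f_n$ be any LSE over $\mathcal{F}$, and define
\begin{align*}
\underline f(x)\equiv\max\{\widehat f_n(X_i):X_i\leq x\},\qquad\overline f(x)\equiv\min\{\widehat f_n(X_i):X_i\geq x\},
\end{align*}
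with $\max\emptyset\equiv0$ and $\min\emptyset\equiv1$. Both functions belong to $\mathcal{F}$ and agree with $\widehat f_n$ at the design points, and $\underline f\leq\overline f$.

For $s\in(0,1)$ we have $\{\underline f>s\}=\up\{X_i:\widehat f_n(X_i)>s\}$. The set $\{\widehat f_n>s\}$ is $s$-optimal if $\mathcal{F}=\mathcal{M}_d^1$ and $1/2$-optimal if $\mathcal{F}=\mathcal{I}_d$. Integrating Lemma \ref{lem:shadow} over $s$ gives $\E P\underline f\lesssim\theta$. The reflection $(x,y)\mapsto((1,\ldots,1)-x,1-y)$ preserves the model, so also $\E P(1-\overline f)\lesssim\theta$.

Let $\widetilde f_n\in\mathcal{F}$ be the estimator of Theorem \ref{thm:minimax}, and set
\begin{align*}
f_n^*\equiv(\widetilde f_n\vee\underline f)\wedge\overline f.
\end{align*}
This function belongs to $\mathcal{F}$ and agrees with $\widehat f_n$ at the design points, so it is an LSE. Moreover $(f_n^*-\widetilde f_n)^2\leq\underline f+(1-\overline f)$. Hence
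\begin{align*}
\mathcal{R}(f_n^*,\mathcal{F})\lesssim h/\sqrt d+e^{-\rho^2/72}.
\end{align*}
If $n\leq(d/(72\log d))^{d/2}$, then $\rho^2\geq72\log d$, and the last term is at most $1/d\leq\rho/d=h/\sqrt d$.
\end{proof}

\appendix

\section{Some useful tools}

\begin{lemma}\label{lem:max}
\begin{enumerate}
\item If $\E e^{Z_a}\leq1$ for $a=1,\ldots,N$, then $\E\max_aZ_a\leq\log N$.
\item Let $(X_i,W_i)$ be as in Proposition \ref{prop:chain}. Let $u_1,\ldots,u_N$ be functions with $\abs{u_a}\leq1$ and $P(u_a\neq0)\leq v$. Then
\begin{align*}
\E\max_a\abs{(\Prob_n-P)(Wu_a)}\lesssim\sqrt{\frac{v\log(2N)}{n}}+\frac{\log(2N)}{n}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is Jensen's inequality. For (2), note that $\E\abs{Wu_a}^p\leq10\,p!\,v$ for all integers $p\geq2$, and apply Bernstein's inequality with the associated maximal inequality \cite[Lemmas 2.2.10 and 2.2.11]{vdVW96}.
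\end{proof}

The last tool is a bound on atoms; see \cite{MR08} for the optimal constant.

\begin{lemma}\label{lem:atom}
For $m\geq2$ and $d\geq1$, a sum of $d$ independent uniform variables on $\{1,\ldots,m\}$ takes each value with probability at most $C/(m\sqrt d)$.
\end{lemma}

\end{document}
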